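\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathsf A}
\newcommand{\Ob}{\mathsf O}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\exh}{exh}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\ri}{ri}

\begin{document}
\title{A Sharp Trade-off between Selective and Exhaustive Elicitability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
\textbf{Abstract.}
A set-valued functional can be forecast selectively, by naming one of its points, or exhaustively, by naming the whole set. Fissler, Frongillo, Hlavinov\'a and Rudloff proved that on a convex class, a functional with two strictly nested non-empty values cannot be elicitable in both senses. We strengthen this theorem to allow auxiliary statistics on both sides. For every functional with non-empty values on a convex class, the numbers of auxiliary parameters needed in the two senses add up to at least the \emph{overlap dimension}, which counts the parameters left in the set once one of its points is known. We prove two further relations between these three numbers, and show that every finite triple satisfying the relations occurs. In particular, we determine the exact selective cost of every exhaustively elicitable functional. This cost is two for the interval between two quantiles, and infinite for the class of prediction intervals and for Vorob'ev quantiles.
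\end{abstract}

\section{Introduction}

Many forecasting problems have more than one right answer. A distribution can have a whole interval of medians, and it has many intervals of a prescribed coverage. Whoever compares forecasts of such a set-valued functional $T$ must decide what to ask for. A \emph{selective} forecast names any one point of $T(F)$, and an \emph{exhaustive} forecast names the set $T(F)$. In either case one wants a score whose expectation is minimised by the correct forecasts and by no others. The mutual exclusivity theorem of \citet[Theorem 3.7]{FFHR} shows that such scores cannot exist for both types of forecast if $\emptyset\ne T(G)\subsetneq T(F)$ for two members $F,G$ of a convex class of distributions.

That theorem leaves the usual remedy open. The variance becomes elicitable when it is reported together with the mean, and Expected Shortfall does so together with Value at Risk \citep{FZ16}. It is therefore natural to ask whether a few auxiliary statistics reconcile the two types of forecast, and how many are needed.

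We attach three numbers to $T$ (Section~\ref{sec:def}). The \emph{selective order} $\sel(T)$ and the \emph{exhaustive order} $\exh(T)$ count the auxiliary parameters needed to elicit $T$ in the respective sense. The \emph{overlap dimension} $\ov(T)$ counts the parameters needed to describe $T(F)$ once one of its points is known, and does not refer to scores. Our main result, Theorem~\ref{thm:main}, holds for every functional with non-empty values on a convex class:
\begin{equation}\label{eq:intro}
\begin{gathered}
\sel(T)+\exh(T)\ge\ov(T),\qquad \sel(T)\le\ov(T)+\exh(T),\\
\ov(T)=0\ \Longrightarrow\ \sel(T)=\exh(T).
\end{gathered}
\end{equation}
Mutual exclusivity on convex classes is the case $\sel(T)=\exh(T)=0$ of the first inequality. If $\ov(T)=\infty$, the exclusivity survives any finite number of auxiliary statistics. If $T$ is exhaustively elicitable, we obtain the exact value $\sel(T)=\ov(T)$. Theorem~\ref{thm:triples} shows that \eqref{eq:intro} cannot be improved: every triple of non-negative integers which it permits occurs on a finite observation domain.

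Sections~\ref{sec:PI} and~\ref{sec:Vor} apply the theorem to prediction intervals and Vorob'ev quantiles. Section~\ref{sec:lit} discusses earlier work, and the Appendix contains two technical proofs.

\section{Two types of higher order elicitability}\label{sec:def}

\subsection{Selective and exhaustive scoring functions}

We use the framework of \citet{FFHR}. Throughout, $\M$ is a convex class of distributions on an observation domain $\Ob$, and $T\colon\M\to2^{\A}$ has non-empty values. A scoring function $S$ is assumed to be $\M$-finite, that is, $S(a,\cdot)$ is $F$-integrable for all forecasts $a$ and all $F\in\M$. We write $\bar S(a,F)$ for the integral. No regularity in $a$ is required.

The functional $T$ is \emph{selectively elicitable} if, for some $S$ and all $F\in\M$, the set of minimisers of $\bar S(\cdot,F)$ is $T(F)$. A map $R$ from $\M$ to an arbitrary set is \emph{elicitable} if $F\mapsto\{R(F)\}$ is selectively elicitable. Finally, $T$ is \emph{exhaustively elicitable} if it is elicitable as a map into the set $2^{\A}$. The choice of action domain is immaterial: forecasts which are never correct may be deleted, or given the score of a fixed forecast plus one.

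For $x\in\A$ and $B\subseteq\A$ put
\[
\M_x=\{F\in\M\mid x\in T(F)\},\qquad \M^B=\{F\in\M\mid T(F)=B\}.
\]
The selective and the exhaustive \emph{convex level sets (CxLS) property} state that all $\M_x$, respectively all $\M^B$, are convex. As $\bar S(a,\cdot)$ is affine, each is necessary for the corresponding type of elicitability \citep{Osband}.

\subsection{Auxiliary statistics and their dimension}

One real number can encode an entire distribution, so parameters cannot be counted without some continuity. We count them by covering dimension. A compact metric space has dimension at most $k$ if it has finite open (equivalently, closed) covers by arbitrarily small sets with \emph{multiplicity} at most $k+1$, meaning that no point lies in more than $k+1$ of the sets. We need three classical facts about compact metric spaces \citep[Chapters III--VI]{HW}.
\begin{enumerate}[(D1)]
\item Compact subsets of $\R^k$ and of the $k$-sphere have dimension at most $k$. So does any space which is a countable union of closed subsets of dimension at most $k$.
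\item (Lebesgue.) A finite closed cover of $[0,1]^m$ in which no set meets two opposite faces has multiplicity at least $m+1$.
\item (Hurewicz.) If all fibres of a continuous map $W\to X$ have dimension at most $k$, then $\dim W\le\dim X+k$.
\end{enumerate}

A \emph{polytope} is the convex hull of finitely many members of $\M$, with its Euclidean topology. By a \emph{compact set} of distributions we always mean a compact subset of a polytope. A map $g$ \emph{determines} a map $\Gamma$ if $g(F)=g(G)$ implies $\Gamma(F)=\Gamma(G)$.

\begin{defn}[Dimension of a statistic]
Let $\Gamma$ map $\cN\subseteq\M$ into an arbitrary set. Then $\dim(\Gamma\mid\cN)$ is the least integer $k\ge0$ such that, on every compact $K\subseteq\cN$, the map $\Gamma$ is determined by a continuous map from $K$ to a compact metric space of dimension at most $k$. It is $\infty$ if there is no such $k$.
\end{defn}

An $\R^k$-valued statistic which is continuous on polytopes thus has dimension at most $k$. Remark~\ref{rem:jumps} deals with discontinuous statistics.

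\begin{defn}[Orders and overlap dimension]\leavevmode
\begin{enumerate}[(i)]
\item $\sel(T)$ is the least $j$ for which there are maps $\Gamma_x$ on $\M_x$, $x\in\A$, with $\dim(\Gamma_x\mid\M_x)\le j$, such that
\begin{equation}\label{eq:U}
U(F)=\{(x,\Gamma_x(F))\mid x\in T(F)\}
\end{equation}
is selectively elicitable.
\item $\exh(T)$ is the least $k$ for which there is a map $\Gamma$ on $\M$, with $\dim(\Gamma\mid\M^B)\le k$ for all $B$, such that $R=(T,\Gamma)$ is elicitable.
\item $\ov(T)=\sup_{x\in\A}\dim(T\mid\M_x)$.
\end{enumerate}
An order is $\infty$ if no finite number qualifies.
\end{defn}

In (i) and (ii), the forecaster adds an auxiliary statistic to the forecast of interest. Its meaning may depend on that forecast, and it need not be elicitable or identifiable on its own. None of the three numbers increases if $\M$ is replaced by a convex subclass.

\begin{lem}\label{lem:zero}
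If $\dim(\Gamma\mid\cN)=0$, then $\Gamma$ is constant on each convex subset of $\cN$. Consequently:
\begin{enumerate}[(i)]
\item $T$ is selectively (exhaustively) elicitable if and only if it has the selective (exhaustive) CxLS property and its selective (exhaustive) order is $0$.
\item If $T$ has the selective CxLS property, then $\ov(T)=0$ if and only if any two values of $T$ are equal or disjoint.
\end{enumerate}
\end{lem}
\begin{proof}
A continuous map from a segment to a zero-dimensional space is constant, which gives the first claim. For necessity in (i), take constant auxiliary statistics. For sufficiency, the first claim shows that the auxiliary statistic is a function of the forecast $x$, respectively $B$, so it can be substituted into the score. In (ii), both conditions say that $T$ is constant on each $\M_x$.
\end{proof}

\begin{lem}\label{lem:cube}
Let $f\colon[0,1]^m\to\cN$ be continuous with image in a polytope. If $\Gamma\circ f$ never takes the same value on two opposite faces, then $\dim(\Gamma\mid\cN)\ge m$.
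\end{lem}
\begin{proof}
Let a continuous map $g$ into a compact metric space $X$ determine $\Gamma$ on the image of $f$. Then $g\circ f$ maps opposite faces to disjoint compact sets. Any sufficiently fine finite closed cover of $X$ therefore pulls back to a cover as in (D2). Hence $\dim X\ge m$.
\end{proof}

\section{Structural results}

We first study the space of values of an elicitable map (Section~\ref{sec:level}). We then prove the trade-off (Section~\ref{sec:main}) and its sharpness (Section~\ref{sec:sharp}).

\subsection{Level sets and their implications}\label{sec:level}

We write $\ri C$ for the relative interior of a convex set $C$.

\begin{lem}\label{lem:closed}
Let $U$ be selectively elicitable with non-empty values, and let $P$ be a polytope.
\begin{enumerate}[(i)]
\item For each forecast $a$, the set $C=\{F\in P\mid a\in U(F)\}$ is compact and convex, and $U$ is constant on $\ri C$.
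\item The set $\{(F,G)\in P^2\mid U(F)\cap U(G)\ne\emptyset\}$ is closed.
\end{enumerate}
\end{lem}
\begin{proof}
Let $S$ elicit $U$. (i) The set $C$ is where all the affine functions $\bar S(b,\cdot)-\bar S(a,\cdot)$ are non-negative. Each of them vanishes either everywhere or nowhere on $\ri C$.

(ii) The function $H(F)=\min_a\bar S(a,F)$ is finite, concave and upper semicontinuous on $P$. Write the elements of $P$ as $F_\lambda=\sum_i\lambda_iF_i$. Given $\varepsilon\in(0,1)$, all weights $\lambda'$ near $\lambda$ satisfy $\lambda'\ge(1-\varepsilon)\lambda$, and hence
\[
H(F_{\lambda'})\ge(1-\varepsilon)H(F_\lambda)+\varepsilon\min_iH(F_i).
\]
So $\lambda\mapsto H(F_\lambda)$ is continuous. Since $\lambda\mapsto F_\lambda$ is a quotient map, $H$ is continuous on $P$. It remains to see that $U(F)\cap U(G)\neq\emptyset$ is equivalent to
\[
H\big(\tfrac12F+\tfrac12G\big)=\tfrac12H(F)+\tfrac12H(G).
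\]
A common minimiser for $F$ and $G$ clearly gives this identity. Conversely, the identity forces every minimiser for the midpoint to be a minimiser for both $F$ and $G$.
\end{proof}

For the rest of this subsection, $R$ is an elicitable map on $\M$. By Lemma~\ref{lem:closed}, the equivalence relation $R(F)=R(G)$ is closed on each polytope $P$ and has convex classes. Its quotient is therefore a compact metrisable space. We denote the quotient map by $\pi=\pi_P$.

\begin{prop}\label{prop:quot}
Let $P$ be a polytope.
\begin{enumerate}[(i)]
\item If $K\subseteq P$ is compact and meets each fibre of $\pi$ in a convex set, then $\dim\pi(K)\le\dim(R\mid K)$.
\item If $C\subseteq P$ is compact and convex, then $\dim\pi(C)\le\dim(R\mid\ri C)$.
\end{enumerate}
\end{prop}

The proof is in the Appendix. Part (ii) links the two types of elicitability. On the set where a given selective forecast is optimal, a functional can change only at the relative boundary. By (ii), an elicitable map cannot gain dimension there.

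\begin{lem}\label{lem:fibre}
Let $\Phi$ be any map on $\cN\subseteq\M$. Suppose that $\dim\pi_P(K)\le k$ for every polytope $P$ and every compact $K\subseteq P\cap\cN$ on which $\Phi$ is constant. Then $\dim(R\mid\cN)\le\dim(\Phi\mid\cN)+k$.
\end{lem}
\begin{proof}
Assume that $j=\dim(\Phi\mid\cN)$ is finite. For a compact $L\subseteq P\cap\cN$, choose a continuous $g\colon L\to X$ which determines $\Phi$, with $\dim X\le j$. Let $W$ be the compact image of $L$ under $(g,\pi)$. The fibre of the projection $W\to X$ over $\xi$ is homeomorphic to $\pi(g^{-1}(\xi))$, which has dimension at most $k$ by assumption. Thus $\dim W\le j+k$ by (D3), and $(g,\pi)$ determines $R$ on $L$.
\end{proof}

\subsection{The trade-off}\label{sec:main}

\begin{thm}[Trade-off]\label{thm:main}
Every set-valued functional $T$ with non-empty values on a convex class satisfies:
\begin{enumerate}[(i)]
\item $\sel(T)+\exh(T)\ge\ov(T)$.
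\item $\sel(T)\le\ov(T)+\exh(T)$.
\item If $\ov(T)=0$, then $\sel(T)=\exh(T)$.
\end{enumerate}
\end{thm}
\begin{proof}
In (i) and (ii) we may assume that $k=\exh(T)$ is finite. Choose an elicitable $R=(T,\Gamma)$ which attains it. As $T$ is constant on $\M^B$,
\begin{equation}\label{eq:k}
\dim(R\mid\M^B)\le k\qquad\text{for all }B.
\end{equation}

(i) Assume that $\sel(T)$ is finite, and let $(\Gamma_x)$ and $U$ attain it as in \eqref{eq:U}. Fix $x$ and a polytope $P$. Let $K\subseteq P\cap\M_x$ be a non-empty compact set on which $\Gamma_x$ has a constant value $z$. Then $K$ is contained in
\[
C=\{F\in P\mid(x,z)\in U(F)\}.
\]
By Lemma~\ref{lem:closed}(i), $C$ is compact and convex, and $U$ is constant on $\ri C$. As $U$ determines $T$, the set $\ri C$ lies in a single $\M^B$. Proposition~\ref{prop:quot}(ii) and \eqref{eq:k} give $\dim\pi(K)\le\dim\pi(C)\le k$. Now Lemma~\ref{lem:fibre} with $\Phi=\Gamma_x$ yields
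\[
\dim(T\mid\M_x)\le\dim(R\mid\M_x)\le\sel(T)+k.
\]

(ii) Let $S$ elicit $R$, and take $\Gamma_x=R|_{\M_x}$. Admit the forecasts $(x,r)$ with $r=(B,z)\in R(\M)$ and $x\in B$, and give them the score $S(r,y)$. This elicits \eqref{eq:U} selectively, so it remains to bound $\dim(R\mid\M_x)$.

Let $K\subseteq P\cap\M^B$ be compact. The set $K'=\pi^{-1}(\pi(K))$ is a compact union of fibres, and it also lies in $\M^B$. Proposition~\ref{prop:quot}(i) and \eqref{eq:k} give $\dim\pi(K)=\dim\pi(K')\le k$. Lemma~\ref{lem:fibre} with $\Phi=T$ yields $\dim(R\mid\M_x)\le\ov(T)+k$.

(iii) By (ii), it suffices to show $\exh(T)\le\sel(T)$ when the latter is finite. Let $(\Gamma_x)$ attain $\sel(T)$, and let $S$ elicit the corresponding $U$. Each set $\{F\mid(x,z)\in U(F)\}$ is a convex subset of $\M_x$, so $T$ is constant on it by Lemma~\ref{lem:zero}.

Choose a point $x_B$ in each value $B$ of $T$, and put $\Gamma=\Gamma_{x_B}$ on $\M^B\subseteq\M_{x_B}$. Then $\dim(\Gamma\mid\M^B)\le\sel(T)$. Give each $(B,z)$ in the range of $(T,\Gamma)$ the score $S((x_B,z),y)$. Under $F$, the correct forecast attains $\min\bar S(\cdot,F)$. If $(B,z)=(T(G),\Gamma(G))$ attains it too, then $(x_B,z)\in U(F)\cap U(G)$. Hence $T(F)=B$ and $z=\Gamma(F)$, and $(T,\Gamma)$ is elicitable.
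\end{proof}

\begin{cor}\label{cor:main}\leavevmode
\begin{enumerate}[(i)]
\item If $T$ is selectively and exhaustively elicitable, any two of its values are equal or disjoint.
\item If $\ov(T)=\infty$, at most one of the two orders is finite.
\item If $T$ is selectively elicitable, then $\exh(T)\ge\ov(T)$.
\item If $T$ is exhaustively elicitable, then $\sel(T)=\ov(T)$.
\end{enumerate}
\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:zero}.
\end{proof}

Part (i) recovers the theorem of \citet{FFHR} for convex classes. Part (iv) has a simple reading. For an exhaustively elicitable functional, the cheapest supplement to a point of the set is a description of the rest of the set.

\begin{exmp}\label{ex}\leavevmode
\begin{enumerate}[(i)]
\item On the distributions on $\R$ with finite mean, let $T(F)=\{0,\mathbf E_FY\}$. The set and the mean determine each other, and every value contains $0$. So $\exh(T)=0$ and $\sel(T)=\ov(T)=1$.

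This example also answers a question in \citet[Remark 3.9]{FFHR}: selective and exhaustive \emph{identifiability} are not mutually exclusive. Indeed, $T(\delta_0)\subsetneq T(\delta_1)$. Yet $\mathbf E_F[x(x-Y)]=0$ if and only if $x\in T(F)$, and $\mathbf E_F[t-Y]=0$ if and only if $\{0,t\}=T(F)$.

\item Let $T$ be the $\alpha$-quantile, $0<\alpha<1$, on the finitely supported distributions. Put $F_i=\alpha\delta_0+(1-\alpha)\delta_{m-i}$ for $0\le i\le m$. Describe a mixture of these by $1\ge t_1\ge\dots\ge t_m\ge0$, where $t_i$ is the total weight of $F_i,\dots,F_m$. Its quantile is $[0,n]$, where $n$ is the number of vanishing $t_i$. So it contains $0$ and reveals which $t_i$ vanish.

Let a continuous $g$ determine $T$ on this simplex. By compactness, we can choose $1=a_0>a_1>\dots>a_m>0$ in turn such that $g$ has no common value on $\{t_i=a_i\}$ and $\{t_i=a_{i-1}\}$. Lemma~\ref{lem:cube}, applied to $g$ on $\prod_i[a_i,a_{i-1}]$, shows that the range of $g$ has dimension at least $m$. Thus $\ov(T)=\infty$. As quantiles are selectively elicitable, $\exh(T)=\infty$.
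\end{enumerate}
\end{exmp}

\begin{rem}[Discontinuous statistics]\label{rem:jumps}
Let $(T,\Gamma)$ be elicitable with $\Gamma$ taking values in $\R^k$. Suppose that each compact $K\subseteq\M^B$ is a countable union of compact sets on which $\Gamma$ is continuous. Then $\pi(K)$ is a countable union of compact sets which embed in $\R^k$, so $\dim(\Gamma\mid\M^B)\le k$ by (D1). The same argument applies to $\Gamma_x$ if $\M_x$ is convex. For $F,G\in\M_x$, the midpoint argument in Lemma~\ref{lem:closed} then shows that $\Gamma_x(F)=\Gamma_x(G)$ is equivalent to the closed condition $U(F)\cap U(G)\ne\emptyset$.
\end{rem}

\begin{rem}[Infinite scores and non-convex classes]\label{rem:inf}
Suppose that the orders are defined with scores whose expectation may be $+\infty$ for incorrect forecasts. Let $\M'\subseteq\M$ be a convex subclass in which any two measures are bounded by constant multiples of each other. A forecast which is correct somewhere in $\M'$ has a score that is integrable throughout $\M'$. Restricting to these forecasts, we still obtain $\sel(T)+\exh(T)\ge\ov(T|_{\M'})$.

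On a non-convex class, Theorem~\ref{thm:main} applies to every convex subclass. For the original exclusivity statement, \citet{FFHR} need only a sequence of mixtures in place of a segment. We do not extend that refinement.
\end{rem}

\subsection{Sharpness}\label{sec:sharp}

Call $(\sel(T),\exh(T),\ov(T))$ the \emph{triple} of $T$. Call a triple \emph{attained} if it belongs to a functional on the class of all distributions on some finite set. The following lemma is proved in the Appendix.

\begin{lem}\label{lem:max}
The componentwise maximum of two attained triples is attained.
\end{lem}

\begin{thm}[All relations]\label{thm:triples}
A triple $(s,e,v)$ of non-negative integers is attained if and only if $|s-v|\le e$ and, in the case $v=0$, also $s=e$.
\end{thm}
\begin{proof}
Necessity is Theorem~\ref{thm:main}. For sufficiency we give three families. In each, $\Ob$ is a power of $\{0,1\}$ and $m$ is the mean vector, which is elicited by squared error. We identify a point of the unit cube with the product measure having that mean.

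\emph{The triple $(a,b,a+b)$.} Let $\Ob=\{0,1\}^a\times\{0,1\}^b$, write $y=(y',y'')$ and $m=(m',m'')$, and take an extra symbol $*$. Put
\[
T(F)=\{*,m'\}\times\big(\{0\}\cup\{i\in\{1,\dots,b\}\mid m''_i=0\}\big).
\]
Give the forecasts $((w,i),z)$ with $z\in[0,1]^a$ and $w\in\{*,z\}$ the score $\|z-y'\|^2+y''_i$, where $y''_0=0$. This elicits \eqref{eq:U} with $\Gamma_x=m'$, so $\sel(T)\le a$. The pair $(T,m'')$ is a relabelling of $m$, so $\exh(T)\le b$. Every value contains $(*,0)$, and $T$ separates opposite faces of $[0,1]^{a+b}$. Hence $\ov(T)\ge a+b$ by Lemma~\ref{lem:cube}. Theorem~\ref{thm:main}(i) forces equality in all three bounds.

\emph{The triple $(a+b,b,a)$.} Let $\Ob=\{0,1\}^a\times\{0,1\}^{b+1}$ and
\[
T(F)=\{*,m'\}\times\{\|m''\|\},
\]
with the Euclidean norm. On each $\M_x$, the functional is determined by $m'$, so $\ov(T)\le a$. Again $(T,m'')$ is a relabelling of $m$. On each $\M^B$, the statistic $m''$ stays in a $b$-sphere or a point, so $\exh(T)\le b$.

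Now let $(\Gamma_x)$ be any family for which \eqref{eq:U} is selectively elicitable, and take $x=(*,1)$. A level set $C$ of $\Gamma_x$ is convex and satisfies $\|m''\|=1$, so $m''$ is constant on $C$. By Lemma~\ref{lem:closed}(i), $m'$ is constant on $\ri C$, hence on $C$. Therefore $\Gamma_x$ determines $m$ on $\M_x$. The product measures in $\M_x$ form the set $[0,1]^a\times\{u\in[0,1]^{b+1}\mid\|u\|=1\}$, which is homeomorphic to $[0,1]^{a+b}$. Lemma~\ref{lem:cube} gives $\sel(T)\ge a+b$, and Theorem~\ref{thm:main}(ii) forces equality in all three bounds.

\emph{The triple $(0,d,1)$ for $d\ge1$.} Let $\Ob=\{0,1\}^{d+1}$ and $m=(m_0,\dots,m_d)$. Choose a map $\iota\colon[0,1]\to\{1,\dots,d\}$ which takes each value on a dense set. The score $(t-y_0)^2+c\,y_{\iota(t)}$ for $(t,c)\in[0,1]\times\{0,1\}$ selectively elicits
\[
T(F)=\begin{cases}\{(m_0,0)\},&m_{\iota(m_0)}>0,\\
\{(m_0,0),(m_0,1)\},&m_{\iota(m_0)}=0.\end{cases}
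\]
On $\M_{(t,c)}$, the functional is determined by $m_{\iota(t)}$. With Lemma~\ref{lem:zero}(ii), this gives $\ov(T)=1$. The statistic $(m_1,\dots,m_d)$ shows that $\exh(T)\le d$.

Conversely, let $R=(T,\Gamma)$ be elicitable. Let $N_i$ be the set of $t\in[0,1]$ such that $R(t,u)=R(t,u')$ for some $u,u'\in[0,1]^d$ with $u_i=0$ and $u'_i=1$. It is compact by Lemma~\ref{lem:closed}(ii), and it misses the dense set $\{\iota=i\}$. So the sets $N_i$ are nowhere dense, and some $t$ lies in none of them. By Lemma~\ref{lem:closed}(ii) and compactness, there is an $\varepsilon\in(0,1)$ such that $R(t,\cdot)$ also separates opposite faces of $[\varepsilon,1]^d$. On this cube $T(t,\cdot)$ is constant, so it is $\Gamma$ which separates them. Lemma~\ref{lem:cube} gives $\exh(T)\ge d$.

The first two families attain $(s,|s-v|,v)$ for all $s$ and $v$. If $(s,e,v)$ satisfies the conditions and $e>|s-v|$, then $v\ge1$ and $e\ge1$. It is then the maximum of $(s,|s-v|,v)$ and $(0,e,1)$, and Lemma~\ref{lem:max} applies.
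\end{proof}

\section{Prediction intervals}\label{sec:PI}

The overlap dimension can often be bounded combinatorially. A family of sets \emph{shatters} a finite set $D$ if every subset of $D$ is the intersection of $D$ with a member of the family.

\begin{lem}\label{lem:shatter}
Suppose that, for all $\lambda\in(0,1)$ and all $F,G\in\M$ with $T(F)\cap T(G)\ne\emptyset$,
\begin{equation}\label{eq:between}
T(F)\cap T(G)\subseteq T\big((1-\lambda)F+\lambda G\big)\subseteq T(F)\cup T(G).
\end{equation}
If the values of $T$ containing some point $x_0$ shatter $m$ points, then $\ov(T)\ge m$.
\end{lem}
\begin{proof}
Call the points $x_1,\dots,x_m$. For $J\subseteq\{1,\dots,m\}$, choose $F_J\in\M_{x_0}$ such that $x_i\in T(F_J)$ exactly for $i\in J$. Put
\[
f(u)=\sum_J\Big(\prod_{i\in J}u_i\prod_{i\notin J}(1-u_i)\Big)F_J,\qquad u\in[0,1]^m.
\]
By \eqref{eq:between}, the sets $\M_{x_0}$, $\M_{x_i}$ and $\M_{x_0}\setminus\M_{x_i}$ are convex. So $T(f(u))$ always contains $x_0$, contains $x_i$ if $u_i=1$, and omits $x_i$ if $u_i=0$. Apply Lemma~\ref{lem:cube}.
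\end{proof}

Let $\M$ consist of the continuous, strictly increasing distribution functions on $\R$, and write $q_\beta$ for the $\beta$-quantile. For $0<\alpha<1$ and $0<\beta<\gamma<1$, consider
\[
\mathcal I_\alpha(F)=\{[a,b]\mid F([a,b])\ge\alpha\},\qquad
J_{\beta,\gamma}(F)=[q_\beta(F),q_\gamma(F)]\subseteq\R,
\]
where $a$ and $b$ may be infinite. Both functionals are exhaustively elicitable on $\M$ \citep[Theorem 4.2 and Proposition 4.9]{FFHR}, and mutual exclusivity shows that neither is selectively elicitable. We can now say by how much they fail.

\begin{thm}\label{thm:PI}
On this class, $\sel(\mathcal I_\alpha)=\infty$ and $\sel(J_{\beta,\gamma})=2$.
\end{thm}
\begin{proof}
By Corollary~\ref{cor:main}(iv), it suffices to compute the overlap dimensions. Both functionals satisfy \eqref{eq:between}, because $F([a,b])$ is affine in $F$, and a quantile of a mixture lies between those of its components.

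Fix $m\ge2$ and a small $\varepsilon>0$. For each choice of $m$ signs, the values
\[
F(i)=3i\varepsilon,\qquad F(m+i)=\alpha+3i\varepsilon\pm\varepsilon,\qquad i=1,\dots,m,
\]
lie in $(0,1)$ and increase strictly along $1,\dots,2m$. So they belong to some $F\in\M$. The interval $[1,2m]$ always lies in $\mathcal I_\alpha(F)$, while $[i,m+i]$ does so exactly if the $i$th sign is positive. Hence $\ov(\mathcal I_\alpha)\ge m$ for every $m$.

The pair $(q_\beta,q_\gamma)$ is continuous on polytopes, so $\ov(J_{\beta,\gamma})\le2$. The four intervals with left endpoint $-2$ or $-1/2$ and right endpoint $1/2$ or $2$ are values of $J_{\beta,\gamma}$. They contain $0$ and shatter $\{-1,1\}$, which gives equality.
\end{proof}

Thus no finite-dimensional supplement yields a score under which precisely the intervals with sufficient coverage are optimal. This remains true if infinite expected scores are allowed. Indeed, the distributions used for $\mathcal I_\alpha$ can be given positive step-function densities relative to a normal law, and Remark~\ref{rem:inf} applies to their convex hull.

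\section{Vorob'ev quantiles}\label{sec:Vor}

A random closed set $\mathbf Y$ with law $F$ has the coverage function $p_F(x)=\mathbf P(x\in\mathbf Y)$ and the Vorob'ev quantile $Q_\alpha(F)=\{x\mid p_F(x)\ge\alpha\}$. Let $0<\alpha<1$. Let $\M$ consist of the laws of random closed subsets of $[0,1]^2$ for which $p_F(r,t)$ is continuous on the square and decreases strictly in $t$ from $p_F(r,0)=1$ to $p_F(r,1)=0$. This class is convex.

\begin{prop}
On this class, $\exh(Q_\alpha)=0$ and $\sel(Q_\alpha)=\infty$.
\end{prop}
\begin{proof}
Each value has the form $B_h=\{(r,t)\in[0,1]^2\mid t\le h(r)\}$ for a continuous $h\colon[0,1]\to(0,1)$. Following \citet[Section 5]{FFHR}, score $B_h$ by $\alpha|B_h|-|B_h\cap\mathbf Y|$, where $|\cdot|$ is area. The expected score is $\int_{B_h}(\alpha-p_F)$, and $Q_\alpha(F)$ is its unique minimiser among such sets.

Every $B_h$ occurs as a value. To see this, put $\theta(r)=\log(1-\alpha)/\log h(r)$ and let $\xi$ be uniform on $[0,1]$. The random set $\{(r,t)\in[0,1]^2\mid t^{\theta(r)}\le\xi\}$ has coverage function $1-t^{\theta(r)}$ and quantile $B_h$. So the values, all of which contain $(0,0)$, shatter every finite subset of $[0,1]\times\{1/2\}$. As $p_F(x)$ is affine in $F$, \eqref{eq:between} holds. Apply Lemma~\ref{lem:shatter} and Corollary~\ref{cor:main}(iv).
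\end{proof}

\section{Connections to the literature}\label{sec:lit}

\subsection{Set-valued functionals}

The closest work is \citet{FFHR}, which supplies the two types of forecast, the case of order zero, and the exhaustive scores in our applications. Lemma~\ref{lem:closed}(i) is a form of their selective CxLS* property. For finite decision problems, \citet{Khurana} introduce strong indirect elicitation, in which a surrogate forecast determines the whole set of optimal actions. \citet{FGK} construct one-dimensional Lipschitz surrogates for strongly orderable finite problems. We know of no earlier result relating the number of auxiliary parameters for selective forecasts to the number for exhaustive ones.

\subsection{Elicitation complexity}

Counting the parameters of an elicitable intermediate statistic goes back to \citet{LPS} and was developed by \citet{FK}. Lower bounds for identifiable intermediates are known for Bayes risks \citep{FK}, the mode \citep{DF} and central moments \citep{Jia}. \citet{BS} prove infinite complexity for broad classes of max-functionals, using mixture-continuous intermediates with elicitable components; Example~\ref{ex}(ii) is in the same spirit. These results concern single-valued targets. Our orders count only what is reported in addition to the forecast of interest, because an exhaustive forecast may itself be infinite-dimensional.

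\subsection{Convexity and dimension theory}

Measuring messages by the topological size of their space is classical in economics \citep{MR}. The midpoint criterion in Lemma~\ref{lem:closed} is known for single-valued functionals; see \citet{FK} and \citet[Lemma 5]{Jia}. The continuity of $H$ is a case of a theorem of \citet{GKR}. Step 3 in the Appendix uses the approximate selection method of \citet{Cellina}.

\appendix
\section{Technical proofs}

\begin{proof}[Proof of Proposition~\ref{prop:quot}]
Fix a Euclidean metric on $P$ and a metric $\rho$ on $\pi(P)$. Call a compact $K\subseteq P$ \emph{$k$-coverable} if, for every $\varepsilon>0$, it has a finite closed cover of multiplicity at most $k+1$ by sets whose images under $\pi$ have diameter at most $\varepsilon$. Part (i) follows from Steps 1 and 3 below, and part (ii) from Steps 2 and 3.

\emph{Step 1: if $\dim(R\mid K)\le k$, then $K$ is $k$-coverable.}
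Let a continuous $g\colon K\to X$ determine $R$, with $\dim X\le k$. On the compact set of pairs $F,G\in K$ with $\rho(\pi F,\pi G)\ge\varepsilon$, the distance between $g(F)$ and $g(G)$ is positive. It is therefore at least some $\delta>0$. Pull back a finite closed cover of $X$ of multiplicity at most $k+1$ by sets of diameter less than $\delta$.

\emph{Step 2: if $C$ is compact and convex and $\dim(R\mid\ri C)\le k$, then $C$ is $k$-coverable.}
Fix $G\in\ri C$ and put $h(F)=(1-t)F+tG$. By uniform continuity, we can choose $t\in(0,1)$ so small that $\rho(\pi h(F),\pi F)\le\varepsilon$ on $C$. The compact set $h(C)$ lies in $\ri C$, so it is $k$-coverable by Step 1. Pulling back its cover by $h$ gives a cover of $C$ whose images have diameter at most $3\varepsilon$.

\emph{Step 3: if $K$ is $k$-coverable and meets each fibre in a convex set, then $\dim\pi(K)\le k$.}
Take a cover $K_1,\dots,K_n$ of $K$ for a given $\varepsilon$. Let $U_i$ be the open $\eta$-neighbourhood of $K_i$ in $P$. By compactness, we can choose $\eta>0$ so small that the $U_i$ still have multiplicity at most $k+1$, and that points at distance less than $\eta$ have images at distance less than $\varepsilon$. Then each $\pi(U_i)$ has diameter at most $3\varepsilon$.

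For $z\in\pi(K)$, let $N_z$ be the open $\eta$-neighbourhood of $K\cap\pi^{-1}(z)$ in $P$. It is convex and contained in $\bigcup_iU_i$. The set
\[
V_z=\{w\in\pi(K)\mid\rho(w,z)<\varepsilon\}\setminus\pi(K\setminus N_z)
\]
is an open neighbourhood of $z$ in $\pi(K)$. Choose $r>0$ such that every open $r$-ball of $\pi(K)$ lies in some $V_z$. Choose $F_1,\dots,F_L\in K$ such that the open $r$-balls around their images cover $\pi(K)$. Define a continuous map $\sigma\colon\pi(K)\to P$ by
\[
\sigma(w)=\frac{\sum_l\big(r-\rho(w,\pi F_l)\big)_+\,F_l}{\sum_l\big(r-\rho(w,\pi F_l)\big)_+}.
\]
Given $w$, let $V_z$ contain the $r$-ball around $w$. Each $F_l$ with positive weight has $\pi F_l\in V_z$, and hence lies in $N_z$. By convexity, $\sigma(w)\in N_z$. It follows that $\sigma(w)\in\bigcup_iU_i$ and $\rho(\pi\sigma(w),w)<2\varepsilon$. The sets $\sigma^{-1}(U_i)$ thus form an open cover of $\pi(K)$ with multiplicity at most $k+1$ and diameters at most $7\varepsilon$.
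\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
For $i=1,2$, let $T_i$ be defined on the class $\mathcal P_i$ of all distributions on a finite set $\Ob_i$. We may assume that the observation domains are disjoint, and likewise the action domains. Let $\M$ consist of all distributions on $\Ob_1\cup\Ob_2$, and put $\mathcal P_0=\M\setminus(\mathcal P_1\cup\mathcal P_2)$. Define $T=T_i$ on $\mathcal P_i$ for $i=1,2$. On $\mathcal P_0$ put $T(F)=\{F\}$, regarding its members as new forecasts.

Each non-empty set $\M_x$ or $\M^B$ is either a singleton or the corresponding set of $T_1$ or $T_2$. This settles the overlap dimension. By restriction, the orders of $T$ are at least those of $T_1$ and $T_2$.

For the reverse inequalities, let $S_i$ elicit an optimal augmentation of $T_i$, both selective or both exhaustive. Put $S_i(a,y)=0$ for $y\notin\Ob_i$. It suffices to elicit the functional which equals these augmentations on $\mathcal P_1$ and $\mathcal P_2$ and equals $\{F\}$ on $\mathcal P_0$. For $q\in[0,1]^{\Ob_1\times\Ob_2}$, define
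\[
Q(q,y)=\sum_{k\in\Ob_1,\,l\in\Ob_2}\big(\mathbf 1\{y=k\}(1-q_{kl})^2+\mathbf 1\{y=l\}\,q_{kl}^2\big).
\]
Writing $F_k=F(\{k\})$, we see that $q$ minimises $\bar Q(\cdot,F)$ if and only if
\begin{equation}\label{eq:q}
F_k(1-q_{kl})=F_l\,q_{kl}\qquad\text{for all }k,l.
\end{equation}
For $q\equiv1$ this means $F\in\mathcal P_1$, and for $q\equiv0$ it means $F\in\mathcal P_2$. For $G\in\mathcal P_0$, put $q^G_{kl}=G_k/(G_k+G_l)$ with $0/0=0$. Then $q^G$ satisfies \eqref{eq:q} if and only if $F=G$. Indeed, \eqref{eq:q} implies $F_kG_l=F_lG_k$ for all $k,l$, and this makes $F$ proportional to $G$ because $G$ charges both $\Ob_1$ and $\Ob_2$.

Fix arbitrary forecasts $a_1^0$ for $S_1$ and $a_2^0$ for $S_2$. Represent a forecast $a$ for $S_1$ by $(a,a_2^0,1)$, and a forecast $a$ for $S_2$ by $(a_1^0,a,0)$. Represent $G\in\mathcal P_0$ by $(a_1^G,a_2^G,q^G)$, where $a_i^G$ minimises $\bar S_i(\cdot,G(\cdot\mid\Ob_i))$. Score the representative $(a_1,a_2,q)$ by
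\[
S_1(a_1,y)+S_2(a_2,y)+Q(q,y).
\]
A correct forecast minimises the expectations of all three terms, so every optimal forecast must do the same. The third term forces it to belong to the right one of the three groups, and to equal $F$ if $F\in\mathcal P_0$. If $F\in\mathcal P_i$ with $i\in\{1,2\}$, the $i$th term forces it to be correct.
\end{proof}

\end{document}
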